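\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[ruled,noend]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{clm}{Claim}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sig}{sig}

\title{Cascading Bandits Reduce to Ordinary Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cascading bandits, a learner shows a list of $K$ items and observes the first click. For a few parametric models, purpose-built algorithms are known to have regret that does not grow with $K$. We prove a general form of this phenomenon. Any deterministic bandit algorithm that accepts changing action sets can be used as a black box to produce lists, and its regret bound increases by a factor of at most three. The only change to the model is that the odds of every item are multiplied by $K$. Hence, for every class of click models with a free intercept, the bounds proved for such algorithms at $K=1$ hold for all $K$. The reduction discards most of the observations and estimates no variances. It makes even \texttt{UCB1} minimax optimal up to a logarithm, although the usual cascading version of that algorithm loses a factor $\sqrt K$. We also give a reduction in the opposite direction, and together the two determine the minimax rates for Lipschitz models. Finally, we drop the independence of clicks and bound the $(1-1/e)$-regret by $4\sqrt{nL\log(L/K)}$ for $L$ items and any sequence of $n$ users.
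\end{abstract}

\section{Introduction}\label{secIntro}

A user in the cascade model reads a list from the top and stops at the first attractive item. In the bandit version \citep{kveton2015cascading,combes2015learning}, the attraction probabilities are unknown, and the learner chooses a list of $K$ items in each of $n$ rounds so as to collect clicks.

\citet{vial2022minimax} asked whether this problem becomes harder or easier with $K$. For $L$ unrelated items, they showed that the minimax regret is $\tilde\Theta(\sqrt{nL})$ when $L\ge 4K$, just as for $K=1$. They attributed this to confidence sets that adapt to small variance, and proved that the Hoeffding-based \texttt{CascadeUCB1} can incur regret $\Omega(\sqrt{nLK})$. Later papers removed $K$ from the leading term for linear and logistic models \citep{liu2023contextual,choi2023cascading}. Each of these results has its own algorithm and its own concentration argument.

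This leaves open whether the phenomenon belongs to those models or to the cascade itself. We show that it belongs to the cascade, by reducing the problem with $K$ slots to the problem with one slot for an arbitrary model.

\begin{table}[t]
\centering\small
\caption{Consequences of our results. A dash means that we know of no earlier bound for this cascading problem. Corollary \ref{corRates} defines the classes in the first seven rows. The last row concerns $(1-1/e)$-regret (Theorem \ref{thmAdv}).}\label{tabSummary}
\begin{tabular}{lll}
\toprule
{\bf Model} & {\bf Earlier work} & {\bf This paper}\\
\midrule
Tabular & $\tilde\Theta(\sqrt{nL})$ \citep{vial2022minimax} & $\tilde O(\sqrt{nL})$, from \texttt{UCB1}\\
Linear probabilities & $\tilde O(d\sqrt n)$ \citep{liu2023contextual}$^*$ & $\tilde O(d\sqrt n)$, from least squares\\
Linear logits, any intercept & $\tilde O(d\sqrt n)$ \citep{choi2023cascading}$^*$ & $\tilde O(d\sqrt n)$\\
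Sparse logits, any intercept & -- & $\tilde O(\sqrt{sdn})$\\
Lipschitz logits & -- & $\tilde\Theta(n^{(d+1)/(d+2)})$\\
Lipschitz probabilities & -- & $\tilde\Theta(K^{d/(d+2)}n^{(d+1)/(d+2)})$\\
Any $N$ functions & -- & $\tilde O(\sqrt{nL\log N})$\\
Arbitrary users & $\tilde O(\sqrt{nLK})$ \citep{pasteris2024sum} & $4\sqrt{nL\log(L/K)}$\\
\bottomrule
\end{tabular}

{\footnotesize $^*$Leading term. Our upper bounds hold for all $n\ge2$, with no further additive terms.}
\end{table}

\subsection{Main contributions}

{\bf Independent clicks.} Let $\mc W$ be any class of attraction functions, and let $\mc W_K$ be the class obtained by multiplying all odds by $K$. We turn any deterministic one-slot policy for $\mc W_K$ into a cascading policy for $\mc W$ whose regret bound is three times as large, at the same horizon (Theorem \ref{thmUpper}). Multiplying the odds by $K$ adds $\log K$ to the logits. Thus $\mc W_K=\mc W$ whenever the model has a free intercept, and then $K$ disappears from the bound.

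Conversely, a cascading policy for $\mc W$ yields a one-slot policy for the members of $\mc W_K$ that are bounded by $1/4$, again up to a constant factor (Theorem \ref{thmLower}). So the dependence on $K$ is governed by the growth of $\mc W_K$. For example, longer lists cost nothing when the logits are Lipschitz, but they cost a factor $K^{d/(d+2)}$ when the probabilities are Lipschitz. Table \ref{tabSummary} lists further consequences. We also treat rewards that depend on the position of the click (Theorem \ref{thmCutoff}) and randomized one-slot policies (Theorem \ref{thmRandom}).

{\bf Dependent clicks.} If $\mc W$ models the probability of a click given the items already skipped, the same reduction bounds the $(1-1/e)$-regret with no factor of $K$ (Theorem \ref{thmDep}). With no model at all, a related algorithm removes the polynomial dependence on $K$ from the regret of the ranked bandit problem of \citet{radlinski2008learning} (Theorem \ref{thmAdv}).

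{\bf Limitations.} Our upper bound refers to deterministic one-slot policies with changing action sets, and our lower bound to randomized policies with a fixed action set. We do not prove that these two benchmarks agree for every class. For dependent clicks, we do not compete with the exact optimum.

\subsection{Why does discarding data help?}\label{secIntuition}

The hard instances have attraction probabilities of order $1/K$ \citep{vial2022minimax}. A round then produces about $K$ skips and at most one click, and nearly all the information is in the click. Suppose we keep every click but keep each skip only with probability $1/K$. For an item with odds $o$, a retained observation has odds exactly $Ko$. We are left with about one observation per round, and its mean is of constant order. This is the regime in which Hoeffding's inequality is sharp.

It remains to obtain a list from an algorithm that recommends one item. We ask for a recommendation, delete that item, ask again, and so on, with no update in between. After the user responds, we tell the algorithm about at most one of these $K$ questions. From its point of view, the others were never asked. A poor list omits a good item, and that item was available in all $K$ questions. This allows us to charge the regret of the list to the regret of the algorithm.

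\section{Preliminaries}\label{secModel}

{\bf The cascading game.} Let $\mc X$ be a feature space and $\mc W$ a class of functions from $\mc X$ to $[0,1]$. A \emph{catalog} is a finite nonempty collection of \emph{items}, each a point of $\mc X$. Different items may have the same features. In round $t\in[n]$, an adversary who sees the past chooses a catalog $E_t$ with at least $K$ items, and the learner displays $K$ different items $a_1^t,\dots,a_K^t$ from it. Each displayed item $e$ is attractive independently with probability $\bar w(e)$, where $\bar w\in\mc W$ is unknown. The learner observes the first attractive position, if any. The regret of a policy $\pi$ is
\begin{equation}\label{eqRegret}
R_{\pi,\bar w}(n)=\E\sum_{t=1}^n\Bigg(\prod_{k=1}^K(1-\bar w(a_k^t))-\min_{A\subset E_t,\,|A|=K}\ \prod_{e\in A}(1-\bar w(e))\Bigg).
\end{equation}
The minimax regret $\mathsf R_K(n,\mc W)$ is the infimum over $\pi$ of the supremum over $\bar w\in\mc W$ and adversaries. A constant catalog gives the setting of \citet{vial2022minimax}.

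{\bf The one-slot game.} A deterministic one-slot policy $\mc B$ maps a history $H$ of catalogs and rewards, together with a new catalog $F$, to an item $\mc B(H,F)\in F$. A \emph{run} of $\mc B$ under $v:\mc X\to[0,1]$ is any random sequence of catalogs and binary rewards $(F_i,Y_i)_{i\le n}$ such that
\begin{equation}\label{eqRun}
\P(Y_i=1\mid H_{i-1},F_i)=v(x_i),\quad\text{where}\quad H_i=(F_j,Y_j)_{j\le i},\quad x_i=\mc B(H_{i-1},F_i).
\end{equation}
Its regret is $\sum_i(\max_{x\in F_i}v(x)-v(x_i))$. Let $D_{\mc B,v}(n)$ be the supremum of the expected regret over runs, and put $\mathsf D(n,\mc V)=\inf_{\mc B}\sup_{v\in\mc V}D_{\mc B,v}(n)$. This is the quantity bounded by the usual analyses of optimistic algorithms. If the cascading game only allows catalogs of at most $L$ items, we impose the same limit here.

We also write $\mathsf F(n,\mc V)$ for the supremum, over catalogs $E$, of the minimax regret of randomized one-slot policies when $v\in\mc V$ and the catalog is always $E$.

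{\bf Odds.} For $M>0$, define
\[
\sigma_M(p)=\frac{Mp}{1+(M-1)p},\qquad \mc W_M=\{\sigma_M\circ w:w\in\mc W\}.
\]
The increasing map $\sigma_M$ multiplies the odds $p/(1-p)$ by $M$, and its inverse is $\sigma_{1/M}$. We say that $\mc W$ has a \emph{free intercept} if $\mc W_M=\mc W$ for all $M$. With $\sig(z)=1/(1+e^{-z})$, this holds for $\{\sig(g(\cdot)+b):g\in\mc G,\,b\in\R\}$, whatever the class $\mc G$.

\section{Results for independent clicks}\label{secIndep}

Algorithm \ref{algThin} gives the reduction. Each round uses $K$ evaluations of $\mc B$ and at most one update. The random order has no effect on the probability of a click, but it ensures that each item is examined often enough.

\begin{algorithm}[h]
\caption{\texttt{CascadeThin}}\label{algThin}
\KwIn{a deterministic one-slot policy $\mc B$}
Start with an empty history $H$

\For{$t=1,\dots,n$}{
{\bf Step 1:} Set $F^1=E_t$. For $k=1,\dots,K$, let $b_k=\mc B(H,F^k)$ and $F^{k+1}=F^k\setminus\{b_k\}$

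{\bf Step 2:} Display $b_1,\dots,b_K$ in uniformly random order. Privately flag each position independently with probability $1/K$

{\bf Step 3:} Find the first position that is clicked or flagged. If there is one and it holds $b_k$, append $(F^k,Y)$ to $H$, where $Y=1$ if that position was clicked and $Y=0$ otherwise
}
\end{algorithm}

\begin{thm}\label{thmUpper}
Let $\pi$ be Algorithm \ref{algThin}. For every $\mc B$, $\bar w$, $K$, $n$, and adversary,
\[
R_{\pi,\bar w}(n)\le 3\,D_{\mc B,\sigma_K\circ\bar w}(n).
\]
Hence $\mathsf R_K(n,\mc W)\le3\,\mathsf D(n,\mc W_K)$. If $\mc W$ has a free intercept, then $\sup_K\mathsf R_K(n,\mc W)\le3\,\mathsf D(n,\mc W)$.
\end{thm}

\begin{thm}\label{thmLower}
Let $\mc V$ consist of the functions in $\mc W_K$ that are bounded by $1/4$. If the catalog size is unrestricted, then $\mathsf R_K(n,\mc W)\ge\mathsf F(n,\mc V)/116$.
\end{thm}

\begin{rem}\label{remMnl}
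Theorem \ref{thmUpper} holds with constant $1$ for maximizing the probability of a choice in the multinomial logit model with weights $\bar w/(1-\bar w)$. See Appendix \ref{appUpper}.
\end{rem}

Ranking metrics often pay more for early clicks. Let $R^{(k)}_{\pi,\bar w}(n)$ be \eqref{eqRegret} with $k$ in place of $K$, so that only the first $k$ positions count.

\begin{thm}\label{thmCutoff}
Given deterministic one-slot policies $\mc B_0,\dots,\mc B_{\lfloor\log_2K\rfloor}$, there is a cascading policy $\pi$ such that, for every $\bar w$, adversary, and $k\in[K]$,
\[
R^{(k)}_{\pi,\bar w}(n)\le1+(4+3\log n)\sum_{j=0}^{\lfloor\log_2k\rfloor}D_{\mc B_j,\sigma_{2^j}\circ\bar w}(n).
\]
\end{thm}

The bound for $k=K$ therefore also holds when a click in position $k$ pays $c_k$, for any $1\ge c_1\ge\dots\ge c_K\ge c_{K+1}=0$. Indeed, the sorted list is optimal for every $k$, so the regret is then $\sum_k(c_k-c_{k+1})R^{(k)}_{\pi,\bar w}(n)$. The policy need not know these payments.

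Step 3 selects a question with a probability that depends on the answer, and this would bias a randomized policy. Such policies can still be used if they succeed with high probability.

\begin{thm}\label{thmRandom}
Let $\mc X$ be countable and $|\mc W|=N$. Suppose a randomized one-slot policy has regret at most $B$ with probability at least $1-\delta$, for every $v\in\mc W_K$ and every rule that chooses catalogs from the past. Then $\mathsf R_K(n,\mc W)\le3(B+nN\delta)$.
\end{thm}

We now apply these results. In the first five cases, $\mc B$ is a standard optimistic policy that makes no use of variances.

\begin{cor}\label{corRates}
For $n\ge2$, the minimax regret $\mathsf R_K(n,\mc W)$ satisfies the following bounds.
\begin{enumerate}
\item[(a)] It is $O(\sqrt{nL\log n})$ if $\mc X=[L]$ and $\mc W=[0,1]^L$.
\item[(b)] It is $O(d\sqrt n\log(nK))$ if $\mc X$ lies in the unit ball of $\R^d$ and $\mc W$ consists of the $[0,1]$-valued functions $\ip{\theta}{\cdot}$ with $\|\theta\|_2\le1$.
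\item[(c)] It is $O(\sqrt{sdn}\log(dn))$ if $\mc X$ lies in that ball and $\mc W$ consists of the functions $\sig(\ip{\theta}{\cdot}+b)$ with $\|\theta\|_2\le1$, $\|\theta\|_0\le s$, and $b\in\R$. Here $1\le s\le d$.
\item[(d)] It is $\tilde\Theta(n^{(d+1)/(d+2)})$ if $\mc X=[0,1]^d$ and $\mc W=\{\sig\circ g:g\text{ is $1$-Lipschitz}\}$.
\item[(e)] It is $\tilde\Theta(K^{d/(d+2)}n^{(d+1)/(d+2)})$ if $\mc W$ is the class of $1$-Lipschitz functions $[0,1]^d\to[0,1]$.
\item[(f)] It is $O(\sqrt{nL\log(nN)})$ if $\mc X$ is countable, $|\mc W|=N$, and catalogs have at most $L$ items.
\end{enumerate}
In (d) and (e), distances are in $\ell_\infty$, constants may depend on $d$, and the lower bounds assume $n\ge2^{d+2}$. The lower bound in (e) also assumes $n\ge K^d$.
\end{cor}

\section{Results for dependent clicks}\label{secDep}

Now let the user in round $t$ be attracted to a set $W_t\subset E_t$, and click the first displayed item in $W_t$. Given the past, $W_t$ has an arbitrary law and is independent of the learner's current random choices. Write $f_t(S)$ for the conditional probability that $W_t$ meets $S$. Maximizing $f_t$ is the maximum coverage problem, so we use the customary benchmark $\gamma_K\max_{|A|=K}f_t(A)$, where $\gamma_K=1-(1-1/K)^K\ge1-1/e$.

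Suppose first that the learner has features $\phi_t(e,S)\in\mc X$ such that, given the past,
\begin{equation}\label{eqDep}
\P(e\in W_t\mid W_t\cap S=\emptyset)=\bar w(\phi_t(e,S))
\end{equation}
for all $e\in E_t\setminus S$ and all $S$ with $f_t(S)<1$. We change Algorithm \ref{algThin} in two ways. The items of $F^k$ are given the features $\phi_t(\cdot,\{b_1,\dots,b_{k-1}\})$, and the list is displayed in the order $b_1,\dots,b_K$.

\begin{thm}\label{thmDep}
Under \eqref{eqDep}, the lists $A_t$ of this algorithm satisfy
\[
\E\sum_{t=1}^n\Big(\gamma_K\max_{|A|=K}f_t(A)-f_t(A_t)\Big)\le2e\,D_{\mc B,\sigma_K\circ\bar w}(n).
\]
\end{thm}

Our last result makes no statistical assumption.

\begin{thm}\label{thmAdv}
For the constant catalog $[L]$, there is a polynomial-time policy such that, for all sets $W_1,\dots,W_n\subset[L]$ and every $A\subset[L]$ of size $K$,
\[
\E[\text{number of clicks}]\ge\gamma_K\sum_{t=1}^n\ind(W_t\cap A\ne\emptyset)-4\sqrt{nL\log(L/K)}.
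\]
\end{thm}

\section{Overview of the analysis}\label{secAnalysis}

{\bf Theorem \ref{thmUpper} proof.} If positions are flagged with probability $1/M$, an item with attraction $w$ is attractive or flagged with probability $q_M(w)=w+(1-w)/M$. Direct calculation gives
\begin{equation}\label{eqKey}
\frac{w}{q_M(w)}=\sigma_M(w),\qquad q_M(w)\big(\sigma_M(m)-\sigma_M(w)\big)=\frac{m-w}{1+(M-1)m}.
\end{equation}
By the first identity, $\mc B$ faces exactly a one-slot game. The second computes its regret. If $m$ is the largest omitted attraction, each displayed item contributes at least $(m-w)_+/(1+(K-1)m)$ times the probability that no click or flag precedes it. The denominator looks harmful when $m\gg1/K$. However, the cascading regret saturates at the same scale, and we bound it by a sum with the same denominator. The two sums can then be compared term by term.

{\bf Theorem \ref{thmLower} proof.} We present $K$ copies of each arm. Since the attractions are $O(1/K)$, each slot can be simulated exactly with $O(1/K)$ pulls in expectation, and a whole round with $O(1)$ pulls.

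{\bf Remaining proofs.} Theorem \ref{thmCutoff} gives each dyadic block of positions its own policy and flagging rate. Theorem \ref{thmRandom} derandomizes the one-slot policy. Theorems \ref{thmDep} and \ref{thmAdv} combine the usual greedy recursion with the fact that a single learner serves all positions and is updated at most once per round.

\section{Conclusion}

For models with a free intercept, the regret bounds of deterministic one-slot policies carry over to lists of any length. Three questions remain. First, can the factor $N$ in Theorem \ref{thmRandom} be removed, so that every randomized policy transfers without loss? Second, is there a similar reduction under constraints other than cardinality? Third, when clicks are arbitrarily dependent and computation is unlimited, can polynomially many rounds improve the ratio $1-1/e$ by a constant?

\appendix

\section{Details on related work}

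{\bf Bounds without $K$.} Besides the papers in Table \ref{tabSummary}, \citet{lee2024nearly} obtain such bounds for multinomial logit bandits with linear utilities, and \citet{hu2026near} for monotone problems with unrelated independent items and semi-bandit feedback. \citet{lattimore2018toprank} treat more general click models for unrelated items, with polynomial dependence on $K$.

{\bf Reductions.} \citet{radlinski2008learning} and \citet{streeter2008online} run a separate bandit algorithm in each position and add up the $K$ regrets. \citet{slivkins2013ranked} take this approach in metric spaces. \citet{ross2013learning} use one learner for all positions under full information, with the weights $(1-1/K)^{K-k}$ that reappear in Appendix \ref{appDep}. \citet{pasteris2024sum} fill the list by independent draws from one distribution and observe only the reward; see \citet{cesa2026winner} for related feedback models. Theorem \ref{thmAdv} combines these last two ideas with the identity of the clicked item and the \texttt{Exp3} analysis of \citet{auer2002nonstochastic}.

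{\bf Borrowed tools.} That subsampling negative examples only shifts the logit is classical \citep{prentice1979logistic}, and it is routinely used in training click predictors \citep{he2014practical}. Our contribution is the exact interactive simulation and the comparison of regrets. Theorem \ref{thmRandom} uses the method of conditional expectations. The one-slot policies in Appendix \ref{appRates} are standard; the least-squares policy and the bucketing argument follow \citet{russo2013eluder}.

\section{Two general lemmas}

Consider the following scheme, which covers all our uses of flags. A copy of $\mc B$ with history $H$ \emph{owns} some positions of the list. Each owned position $i$ holds the item $\mc B(H,G_i)$ for some catalog $G_i$, and is flagged independently with probability $1/M$. If some owned position is clicked or flagged, the catalog and click indicator of the first such position are appended to $H$.

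Let $\mc P_t$ comprise the past, the displayed list in round $t$, and the catalogs $G_i$. Let $w_i$ be the value of $\bar w$ at position $i$, and put $m_i=\max_{G_i}\bar w$. We assume that, given $\mc P_t$, a user who reaches position $i$ clicks there with probability $w_i$. Finally, let $\rho_i$ be the probability, given $\mc P_t$, that the user reaches $i$ and no earlier owned position is flagged.

\begin{lem}\label{lemSim}
Define $\Gamma_t=\sum_{i\text{ owned}}\rho_i(m_i-w_i)/(1+(M-1)m_i)$. Then $\E\sum_{t\le n}\Gamma_t\le D_{\mc B,\sigma_M\circ\bar w}(n)$.
\end{lem}

\begin{proof}
Let $\tau_t$ be the position used for the update in round $t$, with $\tau_t=\infty$ if there is none. Given $\mc P_t$, the event $\tau_t=i$ has probability $\rho_iq_M(w_i)$, and its intersection with a click at $i$ has probability $\rho_iw_i$. By \eqref{eqKey}, given $\mc P_t$ and $\tau_t=i$, the appended reward has mean $\sigma_M(w_i)$.

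The event that the $j$-th update occurs in round $t$ is determined by $(\mc P_t,\tau_t)$. On this event, so are the first $j-1$ appended pairs and the $j$-th appended catalog. Summing over $t$ shows that the appended pairs satisfy \eqref{eqRun} with $v=\sigma_M\circ\bar w$. There are at most $n$ of them. We extend the sequence to length $n$ using catalogs with one item and fresh rewards, which adds no regret.

The result is a run of $\mc B$. Round $t$ contributes $\sum_i\rho_iq_M(w_i)(\sigma_M(m_i)-\sigma_M(w_i))$ to its regret in conditional expectation, and this equals $\Gamma_t$ by \eqref{eqKey}.
\end{proof}

The right side of the second identity in \eqref{eqKey} increases with $m$, and $m_i\ge w_i$. Therefore,
\begin{equation}\label{eqMono}
\frac{m_i-w_i}{1+(M-1)m_i}\ge\frac{(m-w_i)_+}{1+(M-1)m}\qquad\text{for all }m\in[0,m_i].
\end{equation}

\begin{lem}\label{lemDecomp}
Suppose clicks are independent and $k$ items with attractions $w_1,\dots,w_k$ are chosen from a catalog. Let $m$ be the largest attraction among the other items, or $0$ if there are none. Put $\Lambda_i=\sum_{j\ne i}w_j$ and $P_i=\prod_{j\ne i}(1-w_j)$. Then the click probability of the best $k$ items exceeds that of the chosen ones by at most
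\[
\sum_{i=1}^k\Big(\Lambda_i+\frac75\Big)P_i\,\frac{(m-w_i)_+}{1+(k-1)m}.
\]
\end{lem}

\begin{proof}
Let $d_i=(m-w_i)_+$ and $S_i=\sum_{j\ne i}d_j$. Match each optimal item that was chosen to itself, and match the other optimal items to the remaining chosen ones. The partner of item $i$ has attraction at most $w_i+d_i$. So the difference is at most
\[
\prod_i(1-w_i)-\prod_i(1-w_i-d_i)=\sum_id_i\int_0^1\prod_{j\ne i}(1-w_j-ud_j)\,du\le\sum_id_iP_i\varphi(S_i),
\]
where $\varphi(S)=\int_0^1e^{-uS}du\le1$ and we used $1-w_j-ud_j\le(1-w_j)e^{-ud_j}$.

The function $(1+S)e^{-S}$ has derivative at least $-1/e$, so it is at least $1-S/e$. Rearranging gives $(1+S)\varphi(S)\le1+1/e<7/5$. Since $w_j+d_j\ge m$ for all $j$, we obtain
\[
(1+(k-1)m)\,\varphi(S_i)\le(1+\Lambda_i+S_i)\,\varphi(S_i)\le\Lambda_i+7/5.\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{thmUpper} and \ref{thmCutoff}}\label{appUpper}

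\begin{proof}[Proof of Theorem \ref{thmUpper}]
We use Lemma \ref{lemSim} with $M=K$ and all positions owned. Fix a round and condition on everything before Step 2. Index the items as in Step 1, so $w_k=\bar w(b_k)$, and define $m$, $\Lambda_k$, and $P_k$ as in Lemma \ref{lemDecomp}.

Let $\bar\rho_k$ be the probability, over the order as well, that no attractive or flagged item precedes $b_k$. Let $X$ count the other displayed items that are attractive or flagged. Then $\E X\le\Lambda_k+1$, and $b_k$ precedes all of them with probability $1/(1+X)$. Jensen's inequality gives $\bar\rho_k\ge1/(2+\Lambda_k)$. Moreover, for every $\Lambda\ge0$,
\[
3e^\Lambda-(2+\Lambda)(\Lambda+7/5)\ge\tfrac15-\tfrac25\Lambda+\tfrac12\Lambda^2>0.
\]
As $P_k\le e^{-\Lambda_k}$, it follows that $(\Lambda_k+7/5)P_k\le3\bar\rho_k$. By Lemma \ref{lemDecomp}, the regret of the round is at most
\[
3\sum_{k=1}^K\bar\rho_k\frac{(m-w_k)_+}{1+(K-1)m}.
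\]
Every omitted item belongs to every $F^k$. Thus, by \eqref{eqMono}, this is at most three times the conditional expectation of $\Gamma_t$. Summing over $t$ and applying Lemma \ref{lemSim} finishes the proof.
\end{proof}

\begin{proof}[Proof of Remark \ref{remMnl}]
Here $\bar w<1$, and the user chooses $b_k$ with probability $o_k/(1+O)$, where $o_k=w_k/(1-w_k)$ and $O=\sum_ko_k$. If $b_k$ is chosen, we append $(F^k,1)$. If nothing is chosen, we append $(F^k,0)$ for a uniform $k$. Question $k$ is then used with probability $(o_k+1/K)/(1+O)$, and its reward has conditional mean $Ko_k/(1+Ko_k)=\sigma_K(w_k)$. As in Lemma \ref{lemSim}, we obtain a run of $\mc B$.

Let $o$ be the largest omitted weight and $S=\sum_k(o-o_k)_+$. The expected regret of $\mc B$ in this round is at least $S/((1+O)(1+Ko))$. The regret of the list is at most $S/((1+O)(1+O+S))$. Since $O+S\ge Ko$, the second quantity is at most the first.
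\end{proof}

\begin{proof}[Proof of Theorem \ref{thmCutoff}]
Let $\mc B_j$ own the positions $i\in[K]$ with $2^j\le i<2^{j+1}$, and use $M=2^j$ for it. Fill the positions from the top, each time asking the owner to choose among the items not yet placed. Display the list in this order. For position $i$ in block $j$,
\[
\rho_i=(1-2^{-j})^{i-2^j}\prod_{l<i}(1-w_l)\ge e^{-1}\prod_{l<i}(1-w_l).
\]
Fix $k$ and a round. If $\sum_{i\le k}w_i>\log n$, the regret of the first $k$ positions is at most $1/n$. Otherwise, apply Lemma \ref{lemDecomp} to these positions. We have $\Lambda_i\le\log n$, $P_i\le e\rho_i$, $m\le m_i$, and $2^j\le k$ for each block involved. By \eqref{eqMono}, the regret is at most $e(7/5+\log n)$ times the sum of $\Gamma_t$ over the blocks $j\le\log_2k$. Now sum over $t$ and apply Lemma \ref{lemSim} to each block.
\end{proof}

\section{Proof of Theorem \ref{thmLower}}

We use the following result of \citet{huber2016nearly}. For known $C>1$ and $\epsilon\in(0,1)$, and any unknown $p\le(1-\epsilon)/C$, one can generate an exact Bernoulli$(Cp)$ variable from at most $9.5C/\epsilon$ independent Bernoulli$(p)$ variables in expectation. In particular, when $p\le1/4$, a coin with bias $2p$ costs at most $38$ flips in expectation.

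Fix a catalog $E$ and a cascading policy $\pi$. We build a one-slot policy for $E$ by running $\pi$ for $n$ rounds on the catalog with $K$ copies of each item of $E$. Let $v\in\mc V$ be the unknown mean function, and put $\bar w=\sigma_{1/K}\circ v\in\mc W$ and $\beta=1-1/K$.

We simulate the attraction of each displayed item $a$ as follows. With probability $\beta$, declare it unattractive. Otherwise, draw $J\ge1$ with $\P(J=j)=2^{-j}$. Flip one coin with bias $\beta^{J-1}$ and $J$ coins with bias $2v(a)$, generating the latter by pulling $a$. Declare the item attractive if all these coins succeed. This happens with probability
\[
\frac1K\sum_{j\ge1}\beta^{j-1}v(a)^j=\frac{v(a)}{K-(K-1)v(a)}=\bar w(a),
\]
independently across slots, so $\pi$ faces the instance $\bar w$. In each round we also pull the item in one uniformly random slot and ignore the result. This guarantees at least $n$ pulls in total.

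Each slot causes at most $77/K$ pulls in expectation. With $v^*=\max_Ev$, the expected regret of all the pulls, and hence of the first $n$, is at most
\[
\frac{77}{K}\,\E\sum_{t,k}\big(v^*-v(a_k^t)\big).
\]
On the other hand, $w^*=\sigma_{1/K}(v^*)\le1/(3K)$, and $\sigma_{1/K}$ has derivative at least $1/K$. The cascading regret in round $t$ is therefore
\[
\prod_k(1-\bar w(a_k^t))-(1-w^*)^K\ge(1-w^*)^{K-1}\sum_k\big(w^*-\bar w(a_k^t)\big)\ge\frac2{3K}\sum_k\big(v^*-v(a_k^t)\big).
\]
So the one-slot regret is at most $\frac32\cdot77\,R_{\pi,\bar w}(n)\le116\,R_{\pi,\bar w}(n)$. \qed

\section{Proof of Theorem \ref{thmRandom}}

In this proof, histories also record the chosen items. Let $\nu(a\mid h,F)$ be the probability that the given policy chooses $a\in F$ after history $h$. For $v\in\mc W_K$, write $v_1=v$ and $v_0=1-v$. If $h$ has length $n$, let $p_v(h)$ indicate that its regret under $v$ exceeds $B$. For shorter $h$, define recursively
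\[
p_v(h)=\sup_F\sum_{a\in F}\nu(a\mid h,F)\sum_{y\in\{0,1\}}v_y(a)\,p_v(h,F,a,y).
\]
An adversary can nearly attain each supremum, so $p_v(\emptyset)\le\delta$. Let $\ell_v(h)$ be the product of $v_y(a)$ over the steps of $h$, and put $\Phi(h)=\sum_v\ell_v(h)p_v(h)$. For every $h$ and $F$, the average of $\sum_y\Phi(h,F,a,y)$ over $a\sim\nu(\cdot\mid h,F)$ is at most $\Phi(h)$. Let $\mc B$ choose the first $a$ that minimizes this sum.

In any run of $\mc B$ under $v$, the next value of $\Phi/\ell_v$ has conditional expectation at most $\sum_y\Phi(h,F,a,y)/\ell_v(h)\le\Phi(h)/\ell_v(h)$. Thus $\Phi/\ell_v$ is a supermartingale. It starts at a value at most $N\delta$ and ends at a value at least $p_v$. So the regret exceeds $B$ with probability at most $N\delta$, and $D_{\mc B,v}(n)\le B+nN\delta$. Theorem \ref{thmUpper} completes the proof. \qed

\section{Proof of Corollary \ref{corRates}}\label{appRates}

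For the upper bounds in (a)--(e), it suffices by Theorem \ref{thmUpper} to bound $\mathsf D(n,\mc W_K)$.

\subsection{Parts (a), (d), and (e)}

\begin{clm}\label{clmCells}
If $\mc X$ has a partition into $Q$ cells, on each of which every $v\in\mc V$ varies by at most $\epsilon$, then $\mathsf D(n,\mc V)=O(\sqrt{nQ\log n}+n\epsilon)$.
\end{clm}

\begin{proof}
We may assume $Q\le n$. A cell that has been played $T$ times gets the \texttt{UCB1} index: its average reward plus $c_T=\sqrt{2\log(n)/T}$, or $\infty$ if $T=0$. Play an available item whose cell has the largest index. By the Azuma--Hoeffding inequality, with probability at least $1-2/n^2$, the first $T$ noise terms of each cell have an average in $[-c_T,c_T]$ for all $T$. On this event, a play with $T\ge1$ has regret at most $2c_T+2\epsilon$. At most $Q$ plays have $T=0$, and summing over the others gives the claim.
\end{proof}

Part (a) follows with $Q=L$ and $\epsilon=0$. The functions in $\mc W_K$ are $\lambda$-Lipschitz, with $\lambda=1$ in (d) and $\lambda=K$ in (e). Cubes of side $1/\lceil(\lambda^2n)^{1/(d+2)}\rceil$ give both upper bounds.

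For the lower bounds, let $r=\lfloor(\lambda^2n)^{1/(d+2)}\rfloor$ and $Q=r^d$, so $2\le Q\le n$. Take points $z_1,\dots,z_Q$ at mutual distance at least $1/r$ as the catalog. With $\Delta=\sqrt{Q/n}/10$, define
\[
v^i(x)=\tfrac18+\Delta\,(1-r\|x-z_i\|_\infty)_+ .
\]
These functions take values in $[1/8,1/4]$ and are $(\lambda/10)$-Lipschitz. On that interval, the logit function is $10$-Lipschitz and $\sigma_{1/K}$ is $(2/K)$-Lipschitz. Hence $v^i\in\mc W_K$ in both cases.

Given a one-slot policy, choose an item $z_i$ that is pulled at most $n/Q$ times in expectation when all means are $1/8$. The relative entropy from this experiment to the one under $v^i$ is at most $10\Delta^2n/Q=1/10$. By Pinsker's inequality, $z_i$ is pulled at most $3n/4$ times in expectation under $v^i$. The regret is thus at least $\Delta n/4=\sqrt{nQ}/40$, and Theorem \ref{thmLower} gives both lower bounds.

\subsection{Parts (b) and (c)}

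\begin{clm}\label{clmLs}
Let $\mc N\subset\mc V$ be a finite $(1/n)$-net in the supremum norm, and let $\ell=\log(2n|\mc N|)$ and $\alpha=8\ell+7$. There is a deterministic policy that chooses pairs $(f_t,x_t)\in\mc N\times F_t$ such that, in any run under $v\in\mc V$, with probability at least $1-1/n$ and for all $t$,
\[
\max_{F_t}v\le f_t(x_t)+1/n\qquad\text{and}\qquad\sum_{i<t}(f_t(x_i)-v(x_i))^2\le\alpha.
\]
\end{clm}

\begin{proof}
Let $\mc L_t(f)=\sum_{i<t}(f(x_i)-Y_i)^2$. Maximize $f(x)$ over $x\in F_t$ and over the $f\in\mc N$ with $\mc L_t(f)\le\min_{\mc N}\mc L_t+2\ell+2$. For fixed $f$, put $e_i=f(x_i)-v(x_i)$ and $\xi_i=Y_i-v(x_i)$. By Hoeffding's lemma, the two processes $\exp(\pm2\sum e_i\xi_i-\frac12\sum e_i^2)$ are supermartingales. By Ville's inequality, with probability at least $1-1/n$, all $f\in\mc N$ and all $t$ satisfy
\[
\tfrac12\sum_{i<t}e_i^2-\ell\le\mc L_t(f)-\mc L_t(v)\le\tfrac32\sum_{i<t}e_i^2+\ell .
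\]
The net point closest to $v$ has excess loss at most $\ell+3/2$, so it is always eligible. This gives the first assertion. Every eligible $f$ has excess loss at most $3\ell+7/2$, which gives the second.
\end{proof}

It remains to bound $\sum_t\Delta_t$ on this event, where $\Delta_t=f_t(x_t)-v(x_t)$.

{\bf Part (c).} Here $\mc W_K=\mc W$. A net only needs intercepts of size $O(\log n)$, so $\alpha=O(s\log(dn))$. Let $(\theta_t,b_t)$ and $(\theta,b)$ be the parameters of $f_t$ and $v$. Put $\tilde x=(x,1)$ and
\[
y_t=(\theta_t-\theta,\ b_t-b)\int_0^1\sig'\big(b+u(b_t-b)\big)\,du .
\]
The last coordinate of $y_t$ is $\sig(b_t)-\sig(b)$, and $\sig'\le1/4$, so $\|y_t\|_2^2\le5/4$. Since $\log\sig'$ is $1$-Lipschitz, $|f_t(x)-v(x)|$ is within a factor $e$ of $|\ip{y_t}{\tilde x}|$ for every $x$. With $V_t=2I+\sum_{i<t}\tilde x_i\tilde x_i^{\mathsf T}$, we obtain
\[
\Delta_t\le e\|y_t\|_{V_t}\|\tilde x_t\|_{V_t^{-1}}\le e\sqrt{3+e^2\alpha}\ \|\tilde x_t\|_{V_t^{-1}} .
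\]
The elliptical potential lemma \citep[Lemma 11]{abbasi2011improved} gives $\sum_t\|\tilde x_t\|_{V_t^{-1}}^2\le2(d+1)\log(1+n)$. Cauchy--Schwarz now proves (c).

{\bf Part (b).} Since $\sigma_K$ is $K$-Lipschitz, $\alpha=O(d\log(nK))$. Let $\theta_t$ and $\theta$ be the parameters of $f_t$ and $v$. Define
\[
z(x)=1+(K-1)\ip{\theta}{x},\qquad z_t(x)=1+(K-1)\ip{\theta_t}{x},\qquad\psi(x)=Kx/z(x)^2 .
\]
Then, at every $x$,
\begin{equation}\label{eqLinear}
1-v\le\frac1z,\qquad\frac1z-\frac1{z_t}=\frac{K-1}K(f_t-v),\qquad\ip{\theta_t-\theta}{\psi}=(f_t-v)\frac{z_t}z .
\end{equation}
Fix $\epsilon\in[1/n,1]$ and consider the steps with $\Delta_t>\epsilon$. At such a step, \eqref{eqLinear} gives $1/z(x_t)>\epsilon$ and $\ip{\theta_t-\theta}{\psi(x_t)}>\epsilon$. Place these steps successively into $\lceil4\alpha/\epsilon^2\rceil$ buckets. Step $t$ goes into a bucket whose earlier members $i$ satisfy $\sum_i(f_t(x_i)-v(x_i))^2\le\epsilon^2/4$; one exists by Claim \ref{clmLs}. For those members, \eqref{eqLinear} gives $z_t(x_i)\le2z(x_i)$, so $\sum_i\ip{\theta_t-\theta}{\psi(x_i)}^2\le\epsilon^2$.

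Let $V=(\epsilon^2/4)I+\sum_i\psi(x_i)\psi(x_i)^{\mathsf T}$, summing over the same members. Then $\|\theta_t-\theta\|_V^2\le2\epsilon^2$, so $\|\psi(x_t)\|_{V^{-1}}^2\ge1/2$. Adding step $t$ therefore multiplies $\det V$ by at least $3/2$. In total, $\det V$ can grow by a factor of at most $(1+4nK^2/\epsilon^2)^d$, so each bucket has $O(d\log(nK))$ members. Hence at most $C/\epsilon^2$ steps have $\Delta_t>\epsilon$, where $C=O(d^2\log^2(nK))$. Finally,
\[
\sum_t\Delta_t\le1+\int_{1/n}^1\min\{n,C/\epsilon^2\}\,d\epsilon\le1+2\sqrt{nC}.
\]

\subsection{Part (f)}

Consider a realizable class of $N$ functions, at most $L$ actions, and adaptively chosen contexts. \texttt{SquareCB}, run with the aggregating algorithm as its regression oracle, has regret $O(\sqrt{nL\log(2N/\delta)})$ with probability at least $1-\delta$ \citep[Theorem 1]{foster2020beyond}. That bound is for realized rewards, and the Azuma--Hoeffding inequality transfers it to mean rewards. Treat catalogs as contexts and apply Theorem \ref{thmRandom} with $\delta=1/(nN)$. \qed

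\section{Proofs of Theorems \ref{thmDep} and \ref{thmAdv}}\label{appDep}

Throughout, $\beta=1-1/K$, with the convention $0^0=1$.

\begin{proof}[Proof of Theorem \ref{thmDep}]
Fix a round. Let $f^*=\max_{|A|=K}f_t(A)$ and $u_k=f_t(\{b_1,\dots,b_k\})$, with $u_0=0$. Define
\[
\epsilon_k=(f^*-u_k)-\beta(f^*-u_{k-1})=(f^*-u_{k-1})/K-(u_k-u_{k-1}).
\]
Telescoping gives $\gamma_Kf^*-u_K=\sum_k\beta^{K-k}\epsilon_k\le\sum_k(\epsilon_k)_+$. By \eqref{eqDep}, Lemma \ref{lemSim} applies with $M=K$ and $\rho_k=\beta^{k-1}(1-u_{k-1})\ge(1-u_{k-1})/e$.

Suppose $\epsilon_k>0$. Then $u_{k-1}<f^*\le1$, and $m=(f^*-u_{k-1})/(K(1-u_{k-1}))$ lies in $(0,1/K]$. A union bound over an optimal list shows $f^*-u_{k-1}\le K(1-u_{k-1})m_k$, so $m\le m_k$. Also, $\epsilon_k=(1-u_{k-1})(m-w_k)$. By \eqref{eqMono}, the $k$-th term of $\Gamma_t$ is at least $\epsilon_k/(2e)$. All terms of $\Gamma_t$ are nonnegative, so $\gamma_Kf^*-u_K\le2e\Gamma_t$. Lemma \ref{lemSim} completes the proof.
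\end{proof}

\begin{proof}[Proof of Theorem \ref{thmAdv}]
The case $L=K$ is trivial. Let $\zeta=\sqrt{L\log(L/K)/(4n)}$. If $\zeta>1/4$, the claimed bound is negative, so assume $\zeta\le1/4$. Put $\eta=\zeta/L$, and let $\mu$ and $\mu_A$ be the uniform distributions on $[L]$ and $A$.

In round $t$, let $q_t(e)\propto\exp(\eta\sum_{i<t}\hat g_i(e))$ and $p_t=(1-\zeta)q_t+\zeta\mu$. Draw $b_1,\dots,b_K$ independently from $p_t$. Display the distinct draws in order of first appearance, and fill any remaining positions arbitrarily. If the user clicks an item $e$ that first appeared as $b_k$, set $\hat g_t(e)=\beta^{K-k}/p_t(e)$. All other entries of $\hat g_t$ are zero.

Let $\E_t$ denote expectation given the past, and put $x=p_t(W_t)$. Then
\[
\E_t\hat g_t(e)=\ind(e\in W_t)\,h(x),\qquad h(x)=\sum_{k=1}^K\beta^{K-k}(1-x)^{k-1}.
\]
The click probability is at least $c=1-(1-x)^K$. Summing geometric series gives $xh(x)\le c$ and $(1/K-x)h(x)=\gamma_K-c$. Since $\mu_A(W_t)\ge1/K$ whenever $W_t$ meets $A$, we conclude that
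\begin{equation}\label{eqAdv}
\gamma_K\ind(W_t\cap A\ne\emptyset)-c\le(\mu_A(W_t)-x)\,h(x)=\E_t\ip{\mu_A-p_t}{\hat g_t}.
\end{equation}

Let $G=\sum_t\ip{p_t}{\hat g_t}$ and $U=\sum_t\ip{\mu}{\hat g_t}$. There is at most one click per round, so $G\le n$. Moreover, $\eta\hat g_t\le1$, $p_t\hat g_t\le1$, and $q_t\le p_t/(1-\zeta)$ entrywise. The exponential weights inequality, based on $e^y\le1+y+y^2$ for $y\le1$, gives for every distribution $\nu$ on $[L]$
\[
\sum_t\ip{\nu}{\hat g_t}-\frac{\mathrm{KL}(\nu\|\mu)}\eta\le\sum_t\ip{q_t}{\hat g_t+\eta\hat g_t^2}\le\frac{G+\zeta U}{1-\zeta}.
\]
Taking $\nu=\mu$ yields $U\le G/(1-2\zeta)$. The right side is therefore at most $G/(1-2\zeta)\le G+4\zeta n$. Taking $\nu=\mu_A$ now yields
\[
\sum_t\ip{\mu_A-p_t}{\hat g_t}\le\frac{L\log(L/K)}\zeta+4\zeta n=4\sqrt{nL\log(L/K)}.
\]
Take expectations and combine with \eqref{eqAdv}.
\end{proof}

\end{document}
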